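\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dfc}{def}
\newcommand{\HS}{\mathrm{HockeyStick}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\bs}{\beta^\star}
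\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\pe}{\varepsilon_{\mathrm{DP}}}
\newcommand{\tpe}{\widetilde{\varepsilon}_{\mathrm{DP}}}
\newcommand{\hpe}{\widehat{\varepsilon}_{\mathrm{DP}}}
\newcommand{\pd}{\delta_{\mathrm{DP}}}

\title{Objective Perturbation in the Proportional Regime:\\ A Short Proof via the Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dwork, Tankala and Zhang determined the exact error of objective perturbation for robust linear regression and logistic regression when the dimension is proportional to the sample size. Their proofs rest on the Convex Gaussian Minimax Theorem and on two universality theorems. We give a short direct proof that uses none of these. Its main step is a privacy argument: after a little Gaussian noise is added to the optimality conditions, the Jacobian of the solution carries too little information about any one row or column of the design to be correlated with it. The proof applies directly to subgaussian designs and needs no continuity of the second derivative of the loss. For logistic regression it also improves the error term from $e^{-(\log n)^{\Omega(1)}}$ to $n^{-\Omega(1)}$.
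\end{abstract}

\section{Introduction}

When the dimension $d$ of a regression problem is comparable to the sample size $n$, the error of a convex estimator typically tends to a nonzero constant determined by a few scalar equations. Dwork, Tankala and Zhang \cite{DTZ} found these equations for \emph{objective perturbation} \cite{CMS,KST}, the differentially private algorithm that draws $\xi\sim\cN(0,\mathrm{Id}_d)$ and returns
\begin{equation}\label{eq:alg}
\hb=\argmin_{\beta\in\R^d}\ \sum_{i=1}^n\ell(\ip{x_i,\beta},y_i)+\frac\lambda2\norm{\beta}^2+\nu\ip{\xi,\beta}.
\end{equation}
They treat Gaussian designs with the Convex Gaussian Minimax Theorem (CGMT) \cite{TOH}. Since privacy requires bounded data, they then transfer the answer to other designs with the universality theorems of \cite{HS} and \cite{Han}, each of which has a substantial proof of its own.

An example shows what obstructs a direct argument. Delete one sample $x$, and let $U(\theta)$ be the minimizer after $-\ip{\theta,\beta}$ is added to the remaining objective. Restoring the sample has the same effect as taking $\theta=sx$ for some scalar $s$. Formally, then, its fitted value moves by
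\[
\int_0^s x^\top DU(tx)\,x\;dt,
\]
where $DU$ is the Jacobian. For the squared loss, $DU$ is a constant matrix independent of $x$, so the integrand is close to $\tr(DU)/d$. For the Huber loss, $DU(tx)$ depends on $x$, and discontinuously so.

The Gaussian mechanism removes this difficulty. If $U$ sees only $tx+\eta\zeta$, with $\zeta$ standard Gaussian, then its input holds $O(t^2/\eta^2)$ nats of information about $x$. Spoiling the concentration of a quadratic form takes far more information than that, even when $\eta$ is a small negative power of $n$. The regularity of $DU$ is therefore irrelevant.

\subsection{Results Overview}

We prove both main theorems of \cite{DTZ}, their Theorems 3.7 and 4.2, including the privacy claims.

\begin{theorem}[Informal Version of Theorem~\ref{thm:huber}]
Objective perturbation with Huber loss is differentially private for all $\lambda,\nu>0$. In a linear model with a subgaussian design, the empirical laws of its estimation error and truncated residuals are given by two scalar equations, up to an error $n^{-\Omega(1)}$ on every pseudo-Lipschitz test function.
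\end{theorem}

\begin{theorem}[Informal Version of Theorem~\ref{thm:logistic}]
The same holds for the coefficients and fitted probabilities in logistic regression, with three scalar equations.
\end{theorem}

The second result is stronger than its counterpart in \cite{DTZ}, which has error $e^{-(\log n)^{\Omega(1)}}$ and allows pseudo-Lipschitz tests of order two only. Remarks~\ref{rem:rate} and~\ref{rem:logistic} record three small corrections that the original statements need.

\subsection{Technical Overview}

The utility proof has three steps, and each treats samples and features together.
\begin{enumerate}[(1)]
\item We write the optimality conditions as $z=\phi(Wz)$, with $W$ skew-symmetric and $\phi$ coordinatewise monotone. The solution is then Lipschitz in an external field, so adding a little noise is harmless.
\item The privacy argument above shows that the system responds linearly to any one coordinate. By the central limit theorem, the coordinates of $z$ then follow a scalar Gaussian model. The parameters of this model are themselves averages over coordinates, so they nearly solve the scalar equations.
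\item Any two near-solutions of the scalar equations give nearly the same model. This follows from monotonicity and the Cauchy--Schwarz inequality.
\end{enumerate}
Beyond elementary facts, we import only the three classical statements in Lemma~\ref{lem:tools}. We never compare $X$ with a Gaussian matrix, smooth the loss, or run an iterative algorithm. Nor do we need a resolvent, a bound on the operator norm of $X$, or a separate concentration argument for the parameters.

\subsection{Related Work}

The non-private equations go back to \cite{EK,TAH} for robust regression and to \cite{SC,SAH} for logistic regression. Our outline is the leave-one-out, or cavity, method. El Karoui \cite{EK} made it rigorous for robust regression through two separate Newton expansions, one for a sample and one for a feature. These require a locally Lipschitz second derivative, which the Huber loss lacks. A non-rigorous cavity calculation with the same two-sided structure and external fields as ours appears in \cite{CS}. For Gaussian designs, nonsmooth problems have been treated by Stein's formula \cite{BS} and by counting changes of the active set \cite{LLM}.

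The closest precedent for Step 2 is the work of Zhang, Louart, Tiomoko and Liao \cite{ZLTL}. They also add a Gaussian linear term, use the almost-everywhere Jacobian of the minimizer, and measure the response by correlation with the noise. They allow dependent features and nonsmooth penalties, and identify prediction moments without a rate. They assume a $C^4$ loss and a Poincar\'e inequality, which exclude the Huber loss and random sign designs respectively.

That privacy, or low mutual information, prevents overfitting is the theme of \cite{DFH,RZ,XR}, and we use the entropy inequality as the last two papers do. The second-moment argument in Lemma~\ref{lem:avg} is in the spirit of \cite{Cha}. Studying the scalar equations in a Hilbert space of random variables, as in Step 3, is an idea of \cite{MRSY,CMW,BK}. The privacy proof in Section~\ref{sec:privacy} is that of \cite{RKW,DTZ}, written out in full.

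\section{Preliminaries}

Throughout, $d/n\to\delta\in(0,\infty)$ and $n$ is large. The letters $C,c$ denote positive constants that may change from line to line. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(n^{-c})$. The dummy variables $Z,Z',Z_1,Z_2,\xi_0$ are standard Gaussians, independent of each other and of everything else unless stated otherwise. We write $\sE$ for expectation over dummy variables only.

\subsection{Differential Privacy}

An algorithm is \emph{$(\pe,\pd)$-differentially private} if $P(A)\le e^{\pe}P'(A)+\pd$ for all events $A$, whenever $P$ and $P'$ are its output laws on data sets that differ by adding or removing one point. With $\Phi$ the Gaussian distribution function, put
\begin{equation}\label{eq:hs}
\HS(\eps,\mu)=\Phi\Bigl(\frac\mu2-\frac\eps\mu\Bigr)-e^\eps\,\Phi\Bigl(-\frac\mu2-\frac\eps\mu\Bigr)=\E\bigl(1-e^{\eps-\mu^2/2-\mu Z}\bigr)_+ .
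\end{equation}

\subsection{Mathematical Miscellany}

A function $f$ is \emph{$\Lambda$-pseudo-Lipschitz of order $m$} if $|f(a)-f(a')|\le\Lambda(1+\norm a+\norm{a'})^{m-1}\norm{a-a'}$. A map $U$ is \emph{monotone} if $\ip{U(a)-U(a'),a-a'}\ge0$.

Call a random vector $w\in\R^N$, $N\in\{n,d\}$, \emph{standard} if its entries are independent with mean $0$, variance $1/d$, and subgaussian norm $\norm{w_l}_{\psi_2}\le C/\sqrt n$. In that case $\norm w$ has bounded moments, and $\norm{\ip{w,a}}_{\psi_2}\le C\norm a/\sqrt n$ for fixed $a$ \cite[Chapter 2]{Ver}.

\begin{lemma}[Classical Tools]\label{lem:tools}\leavevmode
\begin{enumerate}[(a)]
\item \emph{(Hanson--Wright \cite{RV})} If $w$ is standard and $\norm A_{\mathrm{op}}\le C$, then $Q=w^\top Aw-\tr(A)/d$ satisfies $\Pr[|Q|>t]\le2e^{-cd\min(t^2,t)}$. Hence $\E e^{c\sqrt d\,|Q|}\le2$.
\item \emph{(Entropy inequality \cite[Chapter 4]{BLM})} For laws $P,P'$ and $g\ge0$, we have $\E_Pg\le\mathrm{KL}(P\|P')+\log\E_{P'}e^g$.
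\item \emph{(Stein's identities \cite{Ste,BZ})} If $\zeta$ is a standard Gaussian vector and $F$ is a Lipschitz vector field, then $\ip{\zeta,F(\zeta)}-\tr DF(\zeta)$ has mean $0$ and variance $\E\norm{F(\zeta)}^2+\E\tr(DF(\zeta)^2)$.
\end{enumerate}
\end{lemma}

We also use Lindeberg's central limit theorem in the following form, proved in Section~\ref{sec:additional}.

\begin{lemma}\label{lem:clt}
Let $w$ be standard, and let $V_1,\dots,V_N\in\R^2$ have norm at most $B$, where $B\ge1$. Let $\Gamma$ be a centered Gaussian vector with the covariance of $\sum_lw_lV_l$. If $f$ is $\Lambda$-pseudo-Lipschitz of order $m$, then $|\E f(\sum_lw_lV_l)-\E f(\Gamma)|\le C\Lambda B^{m+2}n^{-1/6}$.
\end{lemma}

\section{Utility of Objective Perturbation for Robust Linear Regression}\label{sec:huber}

\paragraph{Model and Assumptions.}
Let $[t]_L=\max(-L,\min(t,L))$, and let $H_L(t)=\int_0^t[s]_L\,ds$ be the Huber function. The loss is $\ell(t,y)=H_L(y-t)$. A matrix $X\in\R^{n\times d}$ is a \emph{subgaussian design} if its rows $x_i$ are independent standard vectors. Its entries need not be identically distributed. The vectors $\bs$ and $\eps^\star$ below may be deterministic or random, provided that $X$, $\xi$ and $(\bs,\eps^\star)$ are independent.

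\paragraph{Notion of Convergence.}
We use the notion introduced in \cite{DTZ}.

\begin{definition}\label{def:conv}
Let $a=(a_1,\dots,a_N)$, $N\in\{n,d\}$, have entries in a fixed Euclidean space, and let $a_0$ be a random element of that space with all moments finite. We write $a\rightsquigarrow a_0$ if for each pseudo-Lipschitz $f$ there is a $c>0$ such that w.h.p.\ $|\frac1N\sum_kf(a_k)-\E f(a_0)|\le n^{-c}$.
\end{definition}

\begin{theorem}\label{thm:huber}
Let $\hb$ be given by \eqref{eq:alg} with the Huber loss and $L,\lambda,\nu>0$.
\begin{enumerate}[(a)]
\item \emph{\textbf{(Privacy)}} On data with $\norm{x_i}\le R$, the output $\hb$ is $(\pe,\pd)$-differentially private for every $\pe\ge0$ and
\begin{equation}\label{eq:dp}
\pd=\begin{cases}2\,\HS(\tpe,\mu)&\text{if }\hpe\ge0,\\ 1-e^{\hpe}+2e^{\hpe}\,\HS(\mu^2/2,\mu)&\text{otherwise,}\end{cases}
\end{equation}
where $\mu=LR/\nu$, $\tpe=\pe-\log(1+R^2/\lambda)$ and $\hpe=\tpe-\mu^2/2$.
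\item \emph{\textbf{(Utility)}} Let $X$ be a subgaussian design and $y=X\bs+\eps^\star$, where $\bs\rightsquigarrow\bs_0$ and $\eps^\star\rightsquigarrow\eps^\star_0$. Put $\kappa^2=\E(\bs_0)^2$, and let $\sigma^\star,\tau^\star>0$ solve
\begin{subequations}
\begin{align}
\sigma^2&=\tau^2\Bigl(\frac1\delta\,\E\Bigl[\frac{\sigma Z+\eps_0^\star}{1+\tau}\Bigr]_L^2+\lambda^2\kappa^2+\nu^2\Bigr),\label{eq:h1}\\
\tau&=\frac1{\lambda\delta}\Bigl(\delta-\frac\tau{1+\tau}\Pr\Bigl[\Bigl|\frac{\sigma Z+\eps_0^\star}{1+\tau}\Bigr|<L\Bigr]\Bigr).\label{eq:h2}
\end{align}
\end{subequations}
Put $v_0=[(\sigma^\star Z+\eps_0^\star)/(1+\tau^\star)]_L$ and $\sigma_v=(\E v_0^2/\delta)^{1/2}$. If $|d/n-\delta|\le n^{-\Omega(1)}$, then
\[
(\bs,\xi,\hb-\bs)\rightsquigarrow\bigl(\bs_0,\ \xi_0,\ \tau^\star(\sigma_vZ-\lambda\bs_0-\nu\xi_0)\bigr),\qquad
(\eps^\star,[y-X\hb]_L)\rightsquigarrow(\eps_0^\star,v_0).
\]
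For arbitrary $d/n\to\delta$, the same holds with the tolerance $n^{-c}$ in Definition~\ref{def:conv} replaced by $n^{-c}+C|d/n-\delta|^{1/2}$.
\end{enumerate}
\end{theorem}

The rate of convergence of $d/n$ is left implicit in \cite{DTZ}. Remark~\ref{rem:rate} shows that it is necessary. Our proof of (b) also allows $\nu=0$, the case needed for output perturbation.

\subsection{Proof of Theorem~\ref{thm:huber}}

Part (a) is proved in Section~\ref{sec:privacy}. For part (b), index the samples by a set $I$ and the features by a disjoint set $J$. We call these the two \emph{sides}, and write $S'$ for the side opposite to $S$. Always $i\in I$ and $j\in J$. For vectors that may depend on dummy variables, put
\[
\ip{a,a'}_S=\frac1d\sum_{k\in S}\sE\,a_ka'_k,\qquad\norm a_S^2=\ip{a,a}_S.
\]
Let $\omega_i=\eps_i^\star$ and $\omega_j=(\bs_j,\xi_j)$. In Steps 1--3 we condition on $\omega$ and suppose that $\max_k\norm{\omega_k}\le M$, where $M\in[\log n,n^{1/4}]$ is a parameter. Constants do not depend on $M$, $\omega$ or $k$. At the end $M$ will be a small power of $n$, so the following notation ignores powers of $M$.

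\begin{definition}
A random variable $A$ is \emph{moderate} if $\E|A|^m\le M^{C(m)}$ for every $m\ge1$. We write $A\approx A'$ if $A-A'$ is moderate and $\E|A-A'|\le M^Cn^{-c}$.
\end{definition}

If $A$ and $B$ are moderate and $|A|\le|B\,\Xi|$ with $\E|\Xi|\le M^Cn^{-c}$, then $A\approx0$, because $(\E|A|)^2\le\E|AB|\cdot\E|\Xi|$. So a relation $\approx$ between moderate variables can be multiplied by a moderate variable or substituted into an $M^C$-pseudo-Lipschitz function. It is also preserved by averages and conditional expectations.

\subsubsection{Step 1: A Monotone System}

Put $b=\lambda\bs+\nu\xi$. For $z=(z_I,z_J)$ define
\[
Wz=(-Xz_J,\ X^\top z_I),\qquad\phi_i(t)=[\eps_i^\star+t]_L,\qquad\phi_j(t)=(t-b_j)/\lambda.
\]
Given a field $\theta\in\R^{I\cup J}$, consider the system
\begin{equation}\label{eq:system}
z_k=\phi_k\bigl((Wz)_k+\theta_k\bigr),\qquad k\in I\cup J.
\end{equation}
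Eliminating $z_I$ gives the first-order condition for $z_J$ to minimize the strongly convex function $u\mapsto\sum_i\Psi_i(\theta_i-\ip{x_i,u})+\frac\lambda2\norm u^2+\ip{b-\theta_J,u}$, where $\Psi_i'=\phi_i$. Hence there is a unique solution $z(\theta)$, and
\[
z(0)=\bigl([y-X\hb]_L,\ \hb-\bs\bigr).
\]

Each $\phi_k$ is nondecreasing and $K$-Lipschitz with $K=\max(1,1/\lambda)$. Equivalently,
\begin{equation}\label{eq:mono}
(\phi_k(t)-\phi_k(t'))^2\le K(\phi_k(t)-\phi_k(t'))(t-t').
\end{equation}
Apply this to two solutions and sum over $k$. The term containing $W$ vanishes because $W^\top=-W$, leaving
\[
\norm{z(\theta)-z(\theta')}^2\le K\ip{z(\theta)-z(\theta'),\theta-\theta'}.
\]
Thus $z(\cdot)$ is monotone and $K$-Lipschitz. So is $z^k(\cdot)$, the solution of the system with index $k$ deleted, which we pad with a zero in position $k$.

For $\chi\ge0$, let $\pi_k(t;\chi)$ be the unique solution $s$ of $s=\phi_k(t-\chi s)$. By \eqref{eq:mono} it is nondecreasing and $K$-Lipschitz in $t$. Moreover,
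\begin{equation}\label{eq:pi}
|\pi_k(t;\chi)|\le|\phi_k(t)|,\qquad|\pi_k(t;\chi)-\pi_k(t;\chi')|\le K|\chi-\chi'|\,|\phi_k(t)|.
\end{equation}
The first bound holds because $\chi s$ has the sign of $s$. The second follows from $s=\pi_k(t+(\chi'-\chi)s;\chi')$.

\begin{lemma}[Leaving Out One Index]\label{lem:loo}
Let $w$ be row $k$ of $W$, let $h_k=\ip{w,z^k(\theta)}$, and write $z_k=z_k(\theta)$. Then $z(\theta)$ agrees with $z^k(\theta-z_kw)$ outside position $k$, and
\[
\norm{z(\theta)-z^k(\theta)}\le(1+K\norm w)|z_k|,\qquad|z_k|\le|\phi_k(h_k+\theta_k)|.
\]
\end{lemma}

\begin{proof}
In equation $l\ne k$ of \eqref{eq:system}, the term $W_{lk}z_k=-z_kw_l$ can be absorbed into the field. This gives the first claim, and the Lipschitz property gives the first bound. It also gives $z_k=\phi_k(h_k+\theta_k-g)$ with $g=\ip{w,z^k(\theta)-z^k(\theta-z_kw)}$. Monotonicity of $z^k(\cdot)$ shows that $z_kg\ge0$, which implies the second bound.
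\end{proof}

Now put $\eta=1/M$ and draw an independent standard Gaussian vector $\zeta\in\R^{I\cup J}$. From here on, $z$ and $z^k$ without an argument mean $z(\eta\zeta)$ and $z^k(\eta\zeta)$.

All coordinates on side $I$ are bounded by $L$, and $z^j(\theta)$ does not involve column $j$ of $X$. Hence $\norm{h_j}_{\psi_2}\le C$, both for $\theta=0$ and for $\theta=\eta\zeta$. Lemma~\ref{lem:loo} and a union bound give a random variable $H$ with
\begin{equation}\label{eq:size}
|z_k(0)|+|z_k|\le C\norm{\omega_k}+H\ \text{ for all }k,\qquad\norm H_{\psi_2}\le C\sqrt{\log n}.
\end{equation}
In particular $\norm z_\infty$, $\norm{z-z^k}$ and $\norm{z^k}_\infty$ are moderate.

\subsubsection{Step 2: Linear Response from the Gaussian Mechanism}

The following general lemma is the heart of the proof.

\begin{lemma}[Linear Response]\label{lem:response}
Let $U:\R^N\to\R^N$ be monotone and $K$-Lipschitz. Let $w$ be standard, let $\zeta\sim\cN(0,\mathrm{Id}_N)$ be independent of $w$, and let $0<\eta\le1$. Put $\chi=|\ip{\zeta,U(\eta\zeta)}|/(\eta d)$ and $B=1+\norm{U(0)}/\sqrt d$. Then
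\[
\E\sup_{s\in\R}\frac{\bigl|\ip{w,\,U(\eta\zeta+sw)-U(\eta\zeta)}-\chi s\bigr|}{1+s^4}\le\frac{CB}{\eta^2\sqrt d}.
\]
\end{lemma}

\begin{proof}
Put $\theta_t=\eta\zeta+tw$ and $A_t=DU(\theta_t)$. Since $\theta_t$ has a density, $A_t$ exists almost surely by Rademacher's theorem. It satisfies $\norm{A_t}_{\mathrm{op}}\le K$ and $\tr A_t\ge0$.

The KL divergence of the law of $(w,\theta_t)$ from that of $(w,\theta_0)$ is $t^2\,\E\norm w^2/(2\eta^2)$. In the second pair the components are independent, so Lemma~\ref{lem:tools}(a) applies to $A_0$. The entropy inequality then gives
\[
\E\Bigl|w^\top A_tw-\frac{\tr A_t}d\Bigr|\le\frac{C(1+t^2/\eta^2)}{\sqrt d}.
\]
Next, Lemma~\ref{lem:tools}(c), applied to $\zeta\mapsto U(\theta_t)$ with $w$ fixed, gives
\[
\E\Bigl|\frac{\tr A_t}d-\frac{\ip{\zeta,U(\theta_t)}}{\eta d}\Bigr|\le\frac{(\E\norm{U(\theta_t)}^2+K^2N)^{1/2}}{\eta d}\le\frac{C(B+|t|)}{\eta\sqrt d}.
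\]
The final bound survives replacing $U(\theta_t)$ by $U(\theta_0)$ on the left, as this changes the inner product by at most $K|t|\norm\zeta\norm w$. It also survives taking the absolute value of that inner product, as $\tr A_t\ge0$. Altogether,
\[
\E|w^\top A_tw-\chi|\le\frac{CB(1+t^2)}{\eta^2\sqrt d}.
\]
By Fubini's theorem, almost surely $A_t$ exists for almost every $t$. The numerator in the lemma then equals $|\int_0^s(w^\top A_tw-\chi)\,dt|$, so the supremum is at most $\int_\R|w^\top A_tw-\chi|\,(1+t^4)^{-1}dt$. Take expectations.
\end{proof}

For each side $S$ and each $k\in S$, define
\[
r_S=\norm z_S,\qquad\chi_S=|\ip{\zeta,z}_S|/\eta,\qquad\tz_k=\pi_k(r_{S'}Z+\eta Z';\,\chi_{S'}).
\]

\begin{lemma}[Empirical Averages]\label{lem:avg}
For deterministic $M^C$-pseudo-Lipschitz functions $f_k$ of a fixed order,
\[
\frac1d\sum_{k\in S}f_k(z_k,\zeta_k)\approx\frac1d\sum_{k\in S}\sE f_k(\tz_k,Z').
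\]
\end{lemma}

\begin{proof}
We may assume $f_k(0)=0$. Put $F_k=\sE f_k(\tz_k,Z')$, and let $D$ be the left side minus the right side. These variables are moderate.

Fix $k\in S$. Row $k$ of $W$ is supported on $S'$, where it is a standard vector $w$. Let $\cF_k$ be generated by all the randomness except $w$ and $\zeta_k$. A superscript $k$ means that a quantity is recomputed with $z^k$ in place of $z$ and with $\zeta_k$ set to zero, which makes it $\cF_k$-measurable. This moves $(z,\zeta)$ by a moderate Euclidean distance. By Cauchy--Schwarz, the averages over coordinates move by a moderate multiple of $n^{-1/2}$. Together with \eqref{eq:pi}, this gives
\begin{equation}\label{eq:a}
r_{S'}^k\approx r_{S'},\qquad\chi_{S'}^k\approx\chi_{S'},\qquad F_l^k\approx F_l\ \ (l\in S),\qquad D^k\approx D.
\end{equation}

Let $U$ send $\theta_{S'}$ to $z^k_{S'}(\theta)$, with $\theta_S=\eta\zeta_S$ held fixed. This map is independent of $(w,\zeta_{S'})$, and $\norm{U(0)}/\sqrt d$ is moderate. Lemma~\ref{lem:loo}, followed by Lemma~\ref{lem:response} at $s=-z_k$, gives
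\[
(Wz)_k=\ip{w,U(\eta\zeta_{S'}-z_kw)}\approx h_k-\chi^k_{S'}z_k.
\]
By \eqref{eq:system}, $z_k=\pi_k((Wz)_k+\chi z_k+\eta\zeta_k;\chi)$ for every $\chi\ge0$. Therefore
\begin{equation}\label{eq:b}
z_k\approx\pi_k(h_k+\eta\zeta_k;\,\chi_{S'}^k).
\end{equation}
Given $\cF_k$ and $\zeta_k$, Lemma~\ref{lem:clt} lets us replace $h_k=\ip{w,z^k_{S'}}$ by $r_{S'}^kZ$. Hence
\begin{equation}\label{eq:c}
\E[f_k(z_k,\zeta_k)\mid\cF_k]\approx F_k^k.
\end{equation}
Since $D^k$ is $\cF_k$-measurable, \eqref{eq:a} and \eqref{eq:c} yield
\[
\E\bigl[(f_k(z_k,\zeta_k)-F_k)\,D\bigr]\approx\E\bigl[(f_k(z_k,\zeta_k)-F_k^k)\,D^k\bigr]\approx0.
\]
Summing over $k\in S$ and dividing by $d$ gives $\E D^2\approx0$.
\end{proof}

\subsubsection{Step 3: Comparing Scalar Models}

A \emph{parameter} is a tuple $p=(q_I,q_J,\chi_I,\chi_J)$ with $q_S>0$ and $\chi_S\ge0$. Its \emph{model} $Y=Y(p)$ is
\[
Y_k=\pi_k(q_{S'}Z;\,\chi_{S'}),\qquad k\in S.
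\]
Let $Y_k'$ be the derivative of $\pi_k$ in its first argument, evaluated at the same point. Define a tuple $\bar p$, and the \emph{defect} of $p$, by
\[
\bar q_S=\norm Y_S,\qquad\bar\chi_S=\frac1d\sum_{k\in S}\sE Y_k',\qquad\dfc(p)=\norm{\bar p-p}_\infty.
\]

Step 2 supplies a random parameter $\hp$, with $q_S=(r_S^2+\eta^2)^{1/2}$ and with $\chi_S$ as defined there. Under $\sE$, the variable $\tz_k$ has the law of $Y_k(\hp)$, and $\sE Z'\tz_k=\eta\,\sE Y_k'(\hp)$ by Stein's identity. Lemma~\ref{lem:avg} with the tests $z_k^2$ and $z_k\zeta_k/\eta$ therefore gives $r_S\approx\bar q_S$ and $\chi_S\approx\bar\chi_S$. Hence
\begin{equation}\label{eq:defect}
\dfc(\hp)\le\eta+\Xi\quad\text{for some }\Xi\approx0.
\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
If the entries of $p,p^\star,\bar p,\bar p^\star$ are bounded by a constant, then
\[
\sum_{S\in\{I,J\}}\norm{Y(p)-Y(p^\star)}_S^2\le C\bigl(\dfc(p)+\dfc(p^\star)\bigr).
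\]
\end{lemma}

\begin{proof}
Let $\Delta$ denote the value of a quantity at $p$ minus its value at $p^\star$. Stein's identity gives $\ip{Z,Y}_S=q_{S'}\bar\chi_S$. Expanding the inner product and using $\ip{Y(p),Y(p^\star)}_S\le\bar q_S\bar q_S^\star$ gives $\ip{\Delta Y,\Delta(\chi_{S'}Y)}_S\ge\Delta\bar q_S\,\Delta(\bar q_S\chi_{S'})$. Since $Y_k=\phi_k(q_{S'}Z-\chi_{S'}Y_k)$, inequality \eqref{eq:mono} now shows that
\begin{equation}\label{eq:cancel}
\frac1K\norm{\Delta Y}_S^2\le\ip{\Delta Y,\ \Delta(q_{S'}Z-\chi_{S'}Y)}_S\le\Delta q_{S'}\,\Delta(q_{S'}\bar\chi_S)-\Delta\bar q_S\,\Delta(\bar q_S\chi_{S'}).
\end{equation}
Erasing the bars changes the right side by at most $C(\dfc(p)+\dfc(p^\star))$. Without the bars, the right sides for $S=I$ and $S=J$ sum to zero.
\end{proof}

\subsubsection{Putting Steps 1, 2, and 3 Together}\label{sec:together}

We need a routine fact about $\omega$, proved in Section~\ref{sec:additional}.

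\begin{lemma}\label{lem:inputs}
We have $(\bs,\xi)\rightsquigarrow(\bs_0,\xi_0)$. For fixed $m\ge1$ and $c_0>0$, w.h.p.\ $\sum_k\norm{\omega_k}^{2m}\le Cn$ and $\max_k\norm{\omega_k}\le n^{c_0}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:huber}(b)]
Let $p^\star=(\sigma_v,\ \sigma^\star,\ 1/\tau^\star-\lambda,\ \tau^\star)$. Its third entry is nonnegative by \eqref{eq:h2}. Since $\pi_i(t;\chi)=[(t+\eps_i^\star)/(1+\chi)]_L$ and $\pi_j(t;\chi)=(t-b_j)/(\lambda+\chi)$,
\[
Y_i(p^\star)=\Bigl[\frac{\sigma^\star Z+\eps_i^\star}{1+\tau^\star}\Bigr]_L,\qquad Y_j(p^\star)=\tau^\star(\sigma_vZ-\lambda\bs_j-\nu\xi_j).
\]
Here $\sE Y_k^2$ and $\sE Y_k'$ are fixed pseudo-Lipschitz functions of $\omega_k$; for $\sE Y_i'$ this uses $\sigma^\star>0$. So w.h.p., up to errors $O(n^{-c}+|d/n-\delta|)$,
\[
\bar q_I^2=\sigma_v^2,\qquad\bar q_J^2=(\tau^\star)^2(\sigma_v^2+\lambda^2\kappa^2+\nu^2),\qquad\bar\chi_I=\frac{\Pr[|v_0|<L]}{\delta(1+\tau^\star)},\qquad\bar\chi_J=\tau^\star.
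\]
Equations \eqref{eq:h1} and \eqref{eq:h2} thus say that
\begin{equation}\label{eq:defstar}
\dfc(p^\star)\le C(n^{-c}+|d/n-\delta|).
\end{equation}

Fix a side $S$ and a pseudo-Lipschitz $f$ of order $m$, and put $\cA(a)=|S|^{-1}\sum_{k\in S}\sE f(\omega_k,a_k)$. The quantity $\cA(Y(p^\star))$ is again an average of a fixed pseudo-Lipschitz function of $\omega_k$. So w.h.p.\ it is within $n^{-c}$ of the limit claimed in the theorem. It remains to compare it with $\cA(z(0))$.

Take $M=n^{c_0}$, with $c_0$ so small that the bounds $M^Cn^{-c}$ are at most $n^{-c/2}$, both in \eqref{eq:defect} and in Lemma~\ref{lem:avg} for the tests $f(\omega_k,\cdot)$. Condition on any $\omega$ satisfying \eqref{eq:defstar} and the bounds of Lemma~\ref{lem:inputs}. By Markov's inequality, w.h.p.\ $\dfc(\hp)\le n^{-c}$.

On this event $\hp$ is bounded. Indeed, $\bar\chi_I$, $\bar\chi_J$ and $\bar q_I$ are always bounded, hence so are $\chi_I$, $\chi_J$ and $q_I$. Then \eqref{eq:pi} gives $|Y_j(\hp)|\le C(|Z|+\norm{\omega_j})$, which bounds $\bar q_J$ and hence $q_J$.

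By Cauchy--Schwarz,
\[
|\cA(a)-\cA(a')|\le C\norm{a-a'}_S\Bigl(\frac1d\sum_{k\in S}\sE\,(1+\norm{\omega_k}+|a_k|+|a_k'|)^{2m}\Bigr)^{1/2}.
\]
Using this in the first and third lines, we obtain w.h.p.
\begin{align*}
|\cA(z(0))-\cA(z)|&\le C\eta(\log n)^m&&\text{by $\norm{z(0)-z}\le K\eta\norm\zeta$ and \eqref{eq:size},}\\
|\cA(z)-\cA(Y(\hp))|&\le n^{-c}&&\text{by Lemma~\ref{lem:avg},}\\
|\cA(Y(\hp))-\cA(Y(p^\star))|&\le C(n^{-c}+|d/n-\delta|)^{1/2}&&\text{by Lemma~\ref{lem:compare}.}
\end{align*}
Adding the three bounds completes the proof.
\end{proof}

\begin{remark}\label{rem:rate}
The two relations $\rightsquigarrow$ in Theorem~\ref{thm:huber} force $|d/n-\delta|\le n^{-\Omega(1)}$. Suppose they hold. The first two bounds above need no rate for $d/n$, so $Y(\hp)$ has the same limits. We have $Y_j(\hp)=(q_IZ-b_j)/(\lambda+\chi_I)$. Up to errors $n^{-c}$, the test $\xi_jz_j$ gives $\lambda+\chi_I=1/\tau^\star$, and the test $z_j^2$ then gives $q_I^2=\sigma_v^2$. But the test $z_i^2$ gives $q_I^2=(\delta n/d)\sigma_v^2$.
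\end{remark}

\subsection{Additional Proofs}\label{sec:additional}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Convolve $f$ with a smooth bump of width $h=n^{-1/6}$. At a point $a$, this changes $f$ by at most $C\Lambda h(1+\norm a)^{m-1}$, and the third derivatives of the result are at most $C\Lambda h^{-2}(1+\norm a)^{m-1}$. Replace the $w_l$ one at a time by independent $\cN(0,1/d)$ variables. All intermediate sums have subgaussian norm $O(B)$. The first two moments match, so by Taylor's theorem each replacement costs at most $C\Lambda h^{-2}B^{m+2}n^{-3/2}$. The total error is at most $C\Lambda B^{m+2}(h+h^{-2}n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inputs}]
Let $f$ be pseudo-Lipschitz of order $m$. Given $\bs$, the mean of $\frac1d\sum_jf(\bs_j,\xi_j)$ is the average of the pseudo-Lipschitz function $\sE f(\cdot,\xi_0)$ over the $\bs_j$. Its variance is at most $Cd^{-2}\sum_j(1+|\bs_j|^{2m})$, which is w.h.p.\ $O(1/n)$. Chebyshev's inequality gives the first claim. The test $\norm\cdot^{2m}$ gives the second. The second claim with $m\ge1/c_0$ gives the third.
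\end{proof}

\section{Utility of Objective Perturbation for Logistic Regression}\label{sec:logistic}

\paragraph{Model.}
Let $\rho(t)=\log(1+e^t)$ and $\ell(t,y)=\rho(t)-yt$ for $y\in\{0,1\}$. Given $X$ and $\bs$, the labels are independent, and $y_i$ has law $P(\cdot\mid\ip{x_i,\bs})$, where $P(y\mid t)=e^{yt-\rho(t)}$. We write $\prox_{\gamma\rho}$ for the inverse of $t\mapsto t+\gamma\rho'(t)$.

\begin{theorem}\label{thm:logistic}
Let $\hb$ be given by \eqref{eq:alg} with the logistic loss and $\lambda,\nu>0$.
\begin{enumerate}[(a)]
\item \emph{\textbf{(Privacy)}} Theorem~\ref{thm:huber}(a) holds with $L=1$ and $\tpe=\pe-\log(1+R^2/(4\lambda))$.
\item \emph{\textbf{(Utility)}} Let $X$ be a subgaussian design, let $\bs\rightsquigarrow\bs_0$, and put $\kappa^2=\E(\bs_0)^2$. Write $T=\alpha\kappa Z_1+\sigma Z_2$ and $\Pi=\prox_{\gamma\rho}(T)$, and let $\alpha^\star,\sigma^\star,\gamma^\star>0$ solve
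\begin{subequations}
\begin{align}
\sigma^2&=\gamma^2\Bigl(\frac1\delta\,\E\bigl[2\rho'(-\kappa Z_1)\rho'(\Pi)^2\bigr]+\nu^2\Bigr),\label{eq:l1}\\
\alpha&=-\frac1\delta\,\E\bigl[2\rho''(-\kappa Z_1)\,\Pi\bigr],\label{eq:l2}\\
\gamma&=\frac1{\lambda\delta}\Bigl(\delta-1+\E\Bigl[\frac{2\rho'(-\kappa Z_1)}{1+\gamma\rho''(\Pi)}\Bigr]\Bigr).\label{eq:l3}
\end{align}
\end{subequations}
Evaluate $T$ at this solution, and let $y_0\sim P(\cdot\mid\kappa Z_1)$. If $|d/n-\delta|\le n^{-\Omega(1)}$, then
\begin{align*}
(\bs,\xi,\hb)&\rightsquigarrow\Bigl(\bs_0,\ \xi_0,\ \alpha^\star\bs_0+\sqrt{(\sigma^\star)^2-(\gamma^\star\nu)^2}\,Z-\gamma^\star\nu\xi_0\Bigr),\\
(X\bs,\rho'(X\hb))&\rightsquigarrow\bigl(\kappa Z_1,\ \rho'(\prox_{\gamma^\star\rho}(T+\gamma^\star y_0))\bigr).
\end{align*}
For arbitrary $d/n\to\delta$, the same holds with tolerance $n^{-c}+C|d/n-\delta|^{1/2}$.
\end{enumerate}
\end{theorem}

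\begin{remark}\label{rem:logistic}
The limit of $\rho'(X\hb)$ equals $y_0+(T-\prox_{\gamma^\star\rho}(T+\gamma^\star y_0))/\gamma^\star$. The factor $1/\gamma^\star$ appears in the saddle point constructed in \cite{DTZ}, but is missing from the theorem as displayed there.

That theorem also lists bounded continuous test functions. For these, ours implies convergence in probability. The rate $e^{-(\log n)^c}$ cannot hold for all of them: take $\bs_j=1+1/n$ and the test $1/\log(e+1/|\bs_j-1|)$, extended by $0$ at $1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:logistic}}

Part (a) is proved in Section~\ref{sec:privacy}. For part (b) we follow the same three steps. The only new feature is that the labels depend on $X$, which adds one parameter on each side.

\subsubsection{Step 1: A Monotone System}

Take $\omega_i=0$, $\omega_j=(\bs_j,\xi_j)$, $b=\nu\xi$ and $\phi_i(t)=y_i-\rho'(-t)$. Then $z(0)=(y-\rho'(X\hb),\ \hb)$. Each $\phi_i$ is nondecreasing, $1$-Lipschitz and bounded by $1$, so the deterministic part of Step 1, through Lemma~\ref{lem:loo}, is unchanged. We write $\pi^{y_i}$ for $\pi_i$.

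The $\sigma$-field $\cF_i$ now omits $y_i$ as well as $x_i$ and $\zeta_i$, while $\cF_j$ contains all the labels. Then $z^k$ is still $\cF_k$-measurable. Conditioning on the labels tilts a column slightly, as follows.

\begin{lemma}\label{lem:tilt}
Let $w$ be column $j$ of $X$. There is a function $w^\circ$ of $(X,y)$ that is a standard vector given $\cF_j$ and satisfies $\norm{w-w^\circ}\approx0$. For every $\cF_j$-measurable $v\in[-1,1]^I$,
\[
\ip{w,v}\approx\ip{w^\circ,v}+\bs_j\,\ip{y-\rho'(X\bs),v}_I,
\]
and $|\ip{w,v}|\le C|\bs_j|+H_j$ for some $H_j$ with $\norm{H_j}_{\psi_2}\le C$.
\end{lemma}

\begin{proof}
Put $t_i=\sum_{l\ne j}x_{il}\bs_l$ and $g_i=y_i-\rho'(t_i)$. By Bayes' rule, the $w_i$ are independent given $\cF_j$, and the law of $w_i$ is reweighted in proportion to
\[
\frac{P(y_i\mid t_i+\bs_jw_i)}{P(y_i\mid t_i)}=1+g_i\bs_jw_i+O\bigl(M^2w_i^2e^{M|w_i|}\bigr).
\]
This is Taylor's theorem, since the first two derivatives of $\log P(y\mid\cdot)$ are bounded by $1$. As $M\le n^{1/4}$, the weight has mean $1+O(M^2/n)$ and bounded second moment. By Cauchy--Schwarz, the conditional subgaussian norm of $w_i$ is still $O(n^{-1/2})$. Integrating $w_i$ and $w_i^2$ against the weight, we can write $w_i=\mu_i+s_iw_i^\circ$ with $w^\circ$ conditionally standard and with $\cF_j$-measurable
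\[
\mu_i=g_i\bs_j/d+O(M^2n^{-3/2}),\qquad s_i=1+O(M/\sqrt n).
\]
Thus $\norm{w-w^\circ}\approx0$, and
\[
\ip{w,v}=\ip{w^\circ,v}+\bs_j\ip{g,v}_I+\sum_i(s_i-1)w_i^\circ v_i+O(M^2/\sqrt n).
\]
The sum has subgaussian norm $O(M/\sqrt n)$, and $\norm{g-(y-\rho'(X\bs))}\le M\norm w$. Both remaining claims follow.
\end{proof}

The last claim of the lemma bounds $h_j$, so \eqref{eq:size} holds again.

\subsubsection{Step 2: Empirical Averages}

Write $\bs=\kappa_ne$ with $\kappa_n=\norm{\bs}_J$ and $\norm e_J=1$. If $\bs=0$, take $e$ to be the all-ones vector. Keep $r_I,\chi_I,\chi_J$ as before, and set
\[
a_I=\ip{y-\rho'(X\bs),z}_I,\qquad a_J=\ip{e,z}_J,\qquad r_J=\norm{z-a_Je}_J.
\]
For now, draw the dummy label as $y_0\sim P(\cdot\mid\kappa_nZ_1)$. Define
\[
\tz_i=\pi^{y_0}(r_JZ+\eta Z'-a_JZ_1;\,\chi_J),\qquad\tz_j=\pi_j(r_IZ+\eta Z'+a_I\bs_j;\,\chi_I).
\]

\begin{lemma}\label{lem:avg2}
Lemma~\ref{lem:avg} holds with these definitions. On side $I$, the tests may take the further arguments $(\ip{x_i,\bs},y_i)$, which become $(\kappa_nZ_1,y_0)$ on the right. On side $J$, the $j$th terms may be multiplied by $e_j$.
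\end{lemma}

\begin{proof}
The final computation in the proof of Lemma~\ref{lem:avg} uses only \eqref{eq:a} and \eqref{eq:c}, so we check these. The superscript $k$ now also sets to zero the corresponding row or column of $X$, and the label $y_k$ if $k\in I$. This moves $(X\bs,y)$ by a moderate distance. So \eqref{eq:a} holds as before, along with $a^k_{S'}\approx a_{S'}$. The weights $e_j$ affect neither this use of Cauchy--Schwarz nor the final average, because $\frac1d\sum_j|e_j|\le\norm e_J=1$.

For $k=i$, the proof of \eqref{eq:b} is unchanged, since Lemma~\ref{lem:response} is uniform in $s$. Substitute \eqref{eq:b} into the test and average over $y_i$. The result is a pseudo-Lipschitz function of
\[
(\ip{x_i,\bs},\,h_i)=\sum_jx_{ij}\,(\bs_j,\,-z_j^i).
\]
Given $\cF_i$, this pair has the covariance of $(\kappa_nZ_1,\ r_J^iZ-a_J^iZ_1)$. Lemma~\ref{lem:clt} gives \eqref{eq:c}.

For $k=j$, replacing $w$ by $w^\circ$ changes $\ip{w,U(\eta\zeta_I-z_jw)-U(\eta\zeta_I)}$ by at most
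\[
K|z_j|\,(\norm w+\norm{w^\circ})\,\norm{w-w^\circ}\approx0.
\]
So Lemma~\ref{lem:response}, applied to $w^\circ$ given $\zeta_J$, the labels and the other columns, proves \eqref{eq:b}. By Lemma~\ref{lem:tilt}, $h_j\approx\ip{w^\circ,z_I^j}+a_I^j\bs_j$. Lemma~\ref{lem:clt} for $w^\circ$ gives \eqref{eq:c}.
\end{proof}

\subsubsection{Step 3: Comparing Scalar Models}

A parameter now also contains $a_I,a_J\in\R$, and its model is
\[
Y_i=\pi^{y_0}(q_JZ-a_JZ_1;\,\chi_J),\qquad Y_j=\pi_j(q_IZ+a_I\bs_j;\,\chi_I).
\]
Keep $\bar q_I,\bar\chi_I,\bar\chi_J$ as before, and set
\[
\bar a_I=\ip{y_0-\rho'(\kappa_nZ_1),Y}_I,\qquad\bar a_J=\ip{e,Y}_J,\qquad\bar q_J=\norm{Y-\bar a_Je}_J.
\]
The bound \eqref{eq:defect} follows from Lemma~\ref{lem:avg2}, with the further tests $(y_i-\rho'(\ip{x_i,\bs}))z_i$ and $e_jz_j$ and the identity $r_J^2=\norm z_J^2-a_J^2$.

\begin{lemma}
Lemma~\ref{lem:compare} holds for these models.
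\end{lemma}

\begin{proof}
We record the new terms on the right of \eqref{eq:cancel}. On side $J$, the argument of $\phi_j$ gains $\kappa_na_Ie_j$, and we apply Cauchy--Schwarz only to the components orthogonal to $e$. This adds
\[
\Delta\bar a_J\;\Delta(\kappa_na_I-\chi_I\bar a_J).
\]
On side $I$, the argument gains $-a_JZ_1$. Since $\partial_tP(y\mid t)=(y-\rho'(t))P(y\mid t)$, Stein's identity in $Z_1$ gives $\ip{Z_1,Y}_I=\kappa_n\bar a_I-\bar\chi_Ia_J$. This adds
\[
-\Delta a_J\;\Delta(\kappa_n\bar a_I-\bar\chi_Ia_J).
\]
The two new terms also cancel once the bars are erased.
\end{proof}

\subsubsection{Putting Steps 1, 2, and 3 Together}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}(b)]
We drop the stars on $\alpha,\sigma,\gamma$. Define $p^\star$ by
\[
q_I=\sqrt{\sigma^2/\gamma^2-\nu^2},\quad q_J=\sigma,\quad\chi_I=1/\gamma-\lambda,\quad\chi_J=\gamma,\quad a_I=\alpha/\gamma,\quad a_J=\alpha\kappa.
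\]
Here $q_I>0$ by \eqref{eq:l1} and $\chi_I>0$ by \eqref{eq:l3}. Taking $Z_2=-Z$ and solving for the model gives
\[
Y_i(p^\star)=y_0-\rho'\bigl(\prox_{\gamma\rho}(T+\gamma y_0)\bigr),\qquad Y_j(p^\star)=\alpha\bs_j+\gamma q_IZ-\gamma\nu\xi_j.
\]
Since $\rho'(X\hb)=y-z_I(0)$, these correspond to the limits in the theorem.

We verify \eqref{eq:defstar}. W.h.p., each of $|\kappa_n-\kappa|$, $|\ip{e,\xi}_J|$ and $|\norm\xi_J-1|$ is at most $n^{-c}$. So on side $J$ we have $\bar\chi_J=\gamma$, $\bar a_J=\alpha\kappa$ and $\bar q_J^2=\gamma^2(q_I^2+\nu^2)=\sigma^2$, up to errors $O(n^{-c})$.

On side $I$, we may replace $\kappa_n$ by $\kappa$ and $n/d$ by $1/\delta$, at a cost $O(n^{-c}+|d/n-\delta|)$. The map $(Z_1,Z_2,y_0)\mapsto(-Z_1,-Z_2,1-y_0)$ preserves the joint law. It negates $Y_i$ and $y_0-\rho'(\kappa Z_1)$, and it fixes $Y_i'$. Each expectation we need is therefore twice its contribution from $y_0=0$. That event has conditional probability $\rho'(-\kappa Z_1)$, and on it
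\[
Y_i=-\rho'(\Pi)=\frac{\Pi-T}\gamma,\qquad Y_i'=\frac1\gamma\Bigl(1-\frac1{1+\gamma\rho''(\Pi)}\Bigr).
\]
We use $\E\,2\rho'(-\kappa Z_1)=1$, $\rho'(t)\rho'(-t)=\rho''(-t)$ and $\E\,\rho''(-\kappa Z_1)T=0$ to get
\begin{align*}
\bar q_I^2&=\frac1\delta\,\E\bigl[2\rho'(-\kappa Z_1)\rho'(\Pi)^2\bigr]=q_I^2&&\text{by \eqref{eq:l1},}\\
\bar a_I&=-\frac1{\delta\gamma}\,\E\bigl[2\rho''(-\kappa Z_1)\,\Pi\bigr]=a_I&&\text{by \eqref{eq:l2},}\\
\bar\chi_I&=\frac1{\delta\gamma}\Bigl(1-\E\Bigl[\frac{2\rho'(-\kappa Z_1)}{1+\gamma\rho''(\Pi)}\Bigr]\Bigr)=\chi_I&&\text{by \eqref{eq:l3}.}
\end{align*}
This proves \eqref{eq:defstar}.

Choose $M$ and condition on $\omega$ as in Section~\ref{sec:together}. The parameter $\hp$ is bounded w.h.p.\ by the same argument, since $|\bar a_I|\le n/d$ and $\bar a_J^2+\bar q_J^2=\norm Y_J^2$. The three final bounds of that section now hold verbatim on side $J$. On side $I$ they hold for the test $f(\ip{x_i,\bs},y_i-z_i)$, whose counterpart in a model is $f(\kappa_nZ_1,y_0-Y_i)$. For the first bound we use that w.h.p.\ $\norm{X\bs}_\infty\le C\log n$. Finally, replacing $\kappa_n$ by $\kappa$ in $\sE f(\kappa_nZ_1,y_0-Y_i(p^\star))$, including in the law of $y_0$, costs $O(n^{-c})$.
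\end{proof}

\section{Privacy of Objective Perturbation}\label{sec:privacy}

The next theorem gives Theorem~\ref{thm:huber}(a) with $s=1$, and Theorem~\ref{thm:logistic}(a) with $s=1/4$ and $L=1$. The argument is due to \cite{RKW}, with the sharper determinant bound of \cite{DTZ}.

\begin{theorem}
Suppose that $\ell'(t,y)=\partial_t\ell(t,y)$ is nondecreasing and $s$-Lipschitz in $t$, with $|\ell'|\le L$. On data with $\norm{x_i}\le R$, the output \eqref{eq:alg} is $(\pe,\pd)$-differentially private with $\pd$ given by \eqref{eq:dp}, where $\mu=LR/\nu$, $\tpe=\pe-\log(1+sR^2/\lambda)$ and $\hpe=\tpe-\mu^2/2$.
\end{theorem}

\begin{proof}
The map $G(\beta)=\lambda\beta+\sum_i\ell'(\ip{x_i,\beta},y_i)x_i$ is the Lipschitz gradient of a strongly convex function, so it is a bi-Lipschitz bijection of $\R^d$. Since $G(\hb)=-\nu\xi$, the output has density
\[
(2\pi\nu^2)^{-d/2}\,e^{-\norm{G(\beta)}^2/(2\nu^2)}\det DG(\beta).
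\]
Let $\widetilde G$ be the corresponding map after a point $(x,y)$ is added or removed. We may assume $x\ne0$.

Almost everywhere, $DG$ and $D\widetilde G$ both dominate $\lambda\,\mathrm{Id}$, and they differ by $txx^\top$ with $|t|\le s$. By the matrix determinant lemma, the ratio of their determinants is at most $1+sR^2/\lambda$. Also $\widetilde G(\hb)=-\nu\xi+t'x$ with $|t'|\le L$. So the logarithm $\mathcal L$ of the ratio of the two densities at $\hb$ satisfies
\[
\mathcal L\le\log(1+sR^2/\lambda)+\mu^2/2+\mu|Z|,\qquad Z=\ip{\xi,x}/\norm x\sim\cN(0,1).
\]
For the two output laws $P,P'$ and any event $A$, it follows that
\[
P(A)-e^{\pe}P'(A)\le\E\bigl(1-e^{\pe-\mathcal L}\bigr)_+\le\E\bigl(1-e^{\hpe-\mu|Z|}\bigr)_+ .
\]
If $\hpe\ge0$, the right side equals $2\,\HS(\tpe,\mu)$, by \eqref{eq:hs} and the symmetry of $Z$. Otherwise it equals $1-e^{\hpe}+e^{\hpe}\,\E(1-e^{-\mu|Z|})$, and the last expectation is $2\,\HS(\mu^2/2,\mu)$.
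\end{proof}

\end{document}
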